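\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\newcommand{\runin}[1]{\smallskip\noindent\textbf{#1}\ }

\title{John's theorem on Riemannian manifolds:\\ the rounding factor is exponential in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $C$ be a geodesically convex body of diameter $r$ in a $d$-dimensional Riemannian manifold with sectional curvatures in $[-K,K]$. For which $\lambda$ can one find a point $x$ and a tangent ellipsoid $E$ with $E\subseteq\log_x C\subseteq\lambda E$? In Euclidean space, John's theorem gives $\lambda=d$. We prove that $\lambda=2^{O(d)}(1+r\sqrt K)$ always suffices, however thin $C$ is and without any bound on derivatives of the curvature. The exponential is necessary: using Nikodym sets, we construct arbitrarily small bodies, in arbitrarily small smooth perturbations of hyperbolic space, which require $\lambda=\Omega(2^{d/2}/d)$. In terms of volume, only inscribed ellipsoids are affected. Every body has an enclosing tangent ellipsoid whose volume radius exceeds its own by at most a polynomial factor.
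\end{abstract}

\section{Introduction and background}

Ellipsoids are useful in convex optimization because they approximate every convex body. By a theorem of \citet{john}, a convex body $C\subset\reals^d$ can be translated so that $E\subseteq C\subseteq dE$, where $E$ is its largest inscribed ellipsoid. The factor does not deteriorate when $C$ becomes thin, as sublevel sets do near a minimum. Approximations of this kind underlie the shallow-cut ellipsoid method \citep{gls} and the method of inscribed ellipsoids \citep{tke}.

\citet{cmb} asked for an analogue of the ellipsoid method on Riemannian manifolds. They observed that it is unclear what an ellipsoid should be, and suggested using ellipsoids in tangent spaces. We study a question which that suggestion raises: can tangent ellipsoids approximate geodesically convex sets in the first place?

We use the following terminology. The manifold $\calM$ is smooth, complete and $d$-dimensional, with sectional curvatures in $[-K,K]$ for some $K>0$. A set is \emph{g-convex} if any two of its points are joined by exactly one minimizing geodesic of $\calM$, and that geodesic stays in the set. A \emph{body} is a compact g-convex set $C$ with nonempty interior. We write $r$ for its diameter and put $\zeta=1+r\sqrt K$. For $x\in C$, the set $\log_x C\subset\T_x\calM$ is star-shaped about the origin, but usually not convex. The \emph{rounding factor} $\lambda(C)$ is the infimum of all $\lambda$ such that
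\[
E\subseteq\log_x C\subseteq\lambda E
\]
for some $x\in C$ and some ellipsoid $E\subset\T_x\calM$ centered at the origin.

\begin{question}\label{q}
Is $\lambda(C)$ bounded in terms of $d$ and $\zeta$ alone? If so, is the bound polynomial?
\end{question}

Taking $r$ small does not reduce this to the Euclidean case. In normal coordinates, geodesics deviate from segments by amounts of order $Kr^3$, and the width of $C$ can be far smaller than that. Nevertheless, the first answer is yes.

\begin{theorem}\label{thm:upper}
Every body satisfies $\lambda(C)=O(240^d\,\zeta)$, with an absolute implied constant.
\end{theorem}

In hyperbolic space, John's theorem applied in the Klein model gives $\lambda(C)=O(d)$ when $r\le1$. An arbitrarily small change of the metric destroys this, so the second answer is no. It remains no if $E$ may be any convex set, placed anywhere in the tangent space.

\begin{theorem}\label{thm:lower}
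Let $d\ge3$. For each of the following properties, there is a $d$-dimensional Hadamard manifold containing a body $C$ with that property.
\begin{enumerate}
\item[(a)] If $x\in C$, the set $E\subseteq\log_xC$ is convex, and $\log_xC$ lies in a translate of $\lambda E$ with $\lambda>0$, then $\lambda\ge 2^{d/2}/(208d)$.
\item[(b)] If $x\in C$ and $E\subseteq\log_xC$ is convex, then $\vol(E)^{1/d}\le O(\sqrt d\,2^{-d/8})\vol(C)^{1/d}$.
\end{enumerate}
The metric can be chosen equal to the hyperbolic metric outside a fixed compact set and arbitrarily close to it in $C^\infty$, with the diameter of $C$ arbitrarily small.
\end{theorem}

Thus the worst rounding factor among bodies with $r\sqrt K\le1$ is $2^{\Theta(d)}$. In contrast with part (b), enclosing ellipsoids lose only a polynomial factor.

\begin{theorem}\label{thm:volume}
For every body $C$ there are a point $y\in C$ and an origin-centered ellipsoid $E\supseteq\log_yC$ with $\vol(E)^{1/d}\le O(d^4\zeta)\vol(C)^{1/d}$.
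\end{theorem}

Section~\ref{sec:tools} collects the geometric estimates. Section~\ref{sec:upper} proves Theorems~\ref{thm:upper} and~\ref{thm:volume}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Section~\ref{sec:end} shows that linear growth in $\zeta$ is also necessary.

\runin{Related work}
The closest work is that of \citet{hu}, who solve the problem of \citet{cmb} on locally symmetric manifolds using tangent ellipsoids. Their Lemma~4.5 rounds the \emph{convex hull} of the logarithm of a sublevel set, and their analysis uses that the curvature tensor is parallel. Theorem~\ref{thm:upper} rounds the logarithm itself, on every manifold of bounded curvature.

If the interior of $C$ has a self-concordant barrier with parameter $\theta$, then $\lambda(C)\le2\theta+1$ \citep[Thm.~3.4, Prop.~4.7]{hnw}. \citet{cnw} use these inclusions to show that barrier parameters grow with the diameter in the hyperbolic plane. The obstruction in Theorem~\ref{thm:lower} is of a different kind, since it occurs with $\zeta$ arbitrarily close to $1$. \citet{dvw} compare Riemannian simplices with Euclidean ones, assuming that they are thick relative to the curvature. \citet{lp} show that convex sets in generic manifolds are qualitatively unlike Euclidean ones. We know of no earlier bound on $\lambda(C)$ that is uniform over the bodies of a general manifold.

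\section{Changing the base point}\label{sec:tools}

We write $O(t)$ for a scalar, vector or matrix whose Euclidean or operator norm is at most an absolute constant times $t$. Fix an interior point $x_0$ of $C$ and a number $\eta>0$ below a sufficiently small absolute constant. We work in
\[
D=C\cap\bar B(x_0,\rho),\qquad \rho=\sqrt{\eta/K}.
\]
The first estimates are standard consequences of the Jacobi equation \citep[Sec.~6]{bk}; see also \citet{kimyang}. We derive them inside $C$, so that no bound on the injectivity radius is needed.

Take a minimizing geodesic in $C$ of length at most $2\rho$, parametrized by $[0,1]$. In a parallel frame, its Jacobi fields satisfy $J''=O(\eta)J$. Comparing $J$ with the affine function having the same end values gives
\begin{equation}\label{eq:jacobi}
\max|J|=O(|J(0)|+|J(1)|),\qquad J'(0)=J(1)-J(0)+O(\eta)(|J(0)|+|J(1)|).
\end{equation}
In particular, the endpoints $x,z$ are not conjugate. As their minimizing geodesic is unique, $\log$ is smooth near $(x,z)$. When the endpoints move with velocities $J(0)$ and $J(1)$, the covariant derivative of $\log_xz$ is $J'(0)$. Hence $\frac12\dist(\cdot,z)^2$ has Hessian $I+O(\eta)$ at $x$. The geodesic between two points of $D$ stays in $C\cap\bar B(x_0,2\rho)$, so $\dist(\cdot,x_0)^2$ is convex along it. Therefore $D$ is a body.

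Transport an orthonormal basis at $x_0$ along the minimizing geodesics from $x_0$, and use the resulting frame to identify the tangent spaces over $D$ with $\reals^d$. For $x,z\in D$, put
\[
L(x,z)=\log_xz\in\reals^d,\qquad \Omega_x=L(x,D),\qquad H_x=\conv\Omega_x .
\]
The set $H_x$ is a Euclidean convex body which depends continuously on $x$. Given $x$ and $a,p\in\Omega_x$, let $t\mapsto m_t(a,p)\in\Omega_x$, $t\in[0,1]$, be the image under $\log_x$ of the geodesic from $\exp_xa$ to $\exp_xp$.

The useful feature of the next lemma is that the errors in \eqref{eq:chasles} and \eqref{eq:cone} are small whenever just one of the two vectors involved is short.

\begin{lemma}\label{lem:charts}
For $x,y,z\in D$,
\begin{equation}\label{eq:chasles}
L(x,z)=L(x,y)+L(y,z)+O(\eta)\min\{|L(x,y)|,|L(y,z)|\}.
\end{equation}
Moreover, for $a,a',p\in\Omega_x$ and $t,t'\in[0,1]$, and with $T=\log_y\circ\exp_x$,
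\begin{align}
T(a)-T(a')&=a-a'+O(\eta|a-a'|),\label{eq:transition}\\
m_t(a,p)-m_{t'}(a',p)&=(1-t)(a-a')+(t-t')(p-a')\notag\\
&\qquad+O(\eta)\big(|a-a'|+|t-t'|\,|p-a'|\big),\label{eq:lip}\\
m_t(a,p)&=(1-t)a+tp+O(\eta|p|).\label{eq:cone}
\end{align}
\end{lemma}

\begin{proof}
The covariant derivative of the frame in a direction $w$ is an integral of the curvature tensor along the geodesic from $x_0$. The tensor is evaluated on the velocity of that geodesic and on the Jacobi field with end values $0$ and $w$. It has norm $O(K)$ as a multilinear map, so by \eqref{eq:jacobi} this derivative is $O(K\rho|w|)$. Consequently, parallel transport along any minimizing geodesic of $D$ has matrix $I+O(\eta)$ in the frame. Using \eqref{eq:jacobi} again, we get
\[
\partial_zL=I+O(\eta),\qquad \partial_xL=-I+O(\eta).
\]
Integrate the first identity along the geodesic from $y$ to $z$, whose velocity is $(I+O(\eta))L(y,z)$. Integrate the second along the geodesic from $x$ to $y$. This gives the two bounds in \eqref{eq:chasles}.

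If $a=L(x,z)$ and $a'=L(x,z')$, then by \eqref{eq:chasles} both $a-a'$ and $T(a)-T(a')$ equal $L(z',z)+O(\eta|L(z',z)|)$. This proves \eqref{eq:transition}.

Now choose $y=\exp_xp$. Then $T(p)=0$ and $T(m_t(a,p))=(1-t)T(a)$, so
\[
T(m_t(a,p))-T(m_{t'}(a',p))=(1-t)(T(a)-T(a'))+(t-t')(T(p)-T(a')).
\]
Applying \eqref{eq:transition} to $T$ and to $T^{-1}$ gives \eqref{eq:lip}. Finally, \eqref{eq:cone} follows by applying \eqref{eq:lip} to the points $m_{1-t}(p,a)=m_t(a,p)$ and $m_{1-t}(0,a)=(1-t)a$.
\end{proof}

The next lemma uses the center of mass of \citet{karcher}. Part (b) follows the partition-of-unity argument of \citet{browder}.

\begin{lemma}\label{lem:mean}
\emph{(a)} For each $x\in D$ and $v\in H_x$, the set $\Omega_x$ contains a point $v+O(\eta|v|)$.

\emph{(b)} Let $c$ assign to each convex body $H\subset\reals^d$ a point $c(H)\in H$, continuously in the Hausdorff metric. Then $c(H_x)=0$ for some $x\in D$.
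\end{lemma}

\begin{proof}
Given $z_1,\dots,z_N\in D$ and a probability vector $\mu$, the function $\sum_i\mu_i\dist(\cdot,z_i)^2$ is strictly g-convex on $D$. Its minimizer $y(\mu)$ over $D$ is therefore unique and continuous in $\mu$. Put $g=\sum_i\mu_iL(y(\mu),z_i)$. Optimality gives $\langle g,L(y(\mu),z_i)\rangle\le0$ for each $i$, and averaging over $i$ gives $g=0$.

(a) Write $v=\sum_i\mu_iL(x,z_i)$ and let $p=L(x,y(\mu))$. Averaging \eqref{eq:chasles} gives $v=p+O(\eta|p|)$, hence $p=v+O(\eta|v|)$.

(b) Suppose $c(H_x)$ never vanishes. Since it lies in $\conv L(x,D)$, each $x$ has a $z\in D$ with $\langle c(H_x),L(x,z)\rangle>0$. By compactness there are points $z_1,\dots,z_N$ and a continuous partition of unity $\mu_1,\dots,\mu_N$ on $D$ such that $\mu_i(x)>0$ implies $\langle c(H_x),L(x,z_i)\rangle>0$. By Brouwer's theorem, the self-map $\nu\mapsto\mu(y(\nu))$ of the simplex has a fixed point $\nu$. At $x=y(\nu)$ we have $\sum_i\mu_i(x)L(x,z_i)=0$. But this vector has positive inner product with $c(H_x)$, a contradiction.
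\end{proof}

To return from $D$ to $C$, we use that a point which is central in $D$ cannot be close to the sphere $\partial B(x_0,\rho)$.

\begin{lemma}\label{lem:global}
If $x\in D$ and $-H_x\subseteq\alpha H_x$ with $\alpha\ge1$, then $\log_xC\subseteq\big(1+(\alpha+2)r/\rho\big)\Omega_x$.
\end{lemma}

\begin{proof}
Let $v_0=L(x,x_0)$. Convexity of $\dist(\cdot,x_0)^2$ gives $\rho^2\ge|v_0|^2-2\langle v_0,v\rangle$ for all $v\in\Omega_x$, hence for all $v\in H_x$. The choice $v=-v_0/\alpha$ yields
\[
|v_0|\le\rho\sqrt{\alpha/(\alpha+2)}\le\rho-\rho/(\alpha+2).
\]
So every vector of $\log_xC$ of length at most $\rho/(\alpha+2)$ belongs to $\Omega_x$. The claim follows because $\log_xC$ is star-shaped and its vectors have length at most $r$.
\end{proof}

\section{Rounding in spaces of bounded curvature}\label{sec:upper}

Both proofs begin in the same way. Apply Lemma~\ref{lem:mean}(b) to the center of the largest inscribed ellipsoid, which depends continuously on the convex body. By John's theorem we obtain $y\in D$ and an origin-centered ellipsoid $E_0$ with
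\begin{equation}\label{eq:john}
E_0\subseteq H_y\subseteq dE_0 .
\end{equation}
Rotate the frame by a constant matrix so that $E_0$ has semi-axes $w_1\ge\dots\ge w_d$ along the coordinate vectors $e_1,\dots,e_d$. Lemma~\ref{lem:mean}(a) locates $w_je_j$ in $\Omega_y$ only up to an error $O(\eta w_j)$. This may be much larger than $w_{j+1}$, but it is small compared with $w_1,\dots,w_j$. We therefore treat the axes in order of length.

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
Let $\eta$ be a small absolute constant times $d^{-3/2}$. Choose $p_j\in\Omega_y$ with $p_j=w_je_j+O(\eta w_j)$. For $t\in[0,\eta]^d$, define points of $\Omega_y$ by
\[
a_{d+1}=0,\qquad a_j=m_{t_j}(a_{j+1},p_j)\quad(j=d,\dots,1).
\]
By \eqref{eq:lip}, $|a_j-a_{j+1}|\le2\eta|p_j-a_{j+1}|$. Downward induction then gives $|a_j|\le6\eta(d-j+1)w_j$.

Let $a_j'$ be the points associated with another parameter $t'$, and put $\Delta=\sum_j(t_j-t_j')w_je_j$. By \eqref{eq:lip},
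\[
a_j-a_j'=a_{j+1}-a_{j+1}'+(t_j-t_j')w_je_j+O\big(\eta|a_{j+1}-a_{j+1}'|+d\eta w_j|t_j-t_j'|\big).
\]
Since $d\eta\le1$, this gives $|a_j-a_j'|=O(\|\Delta\|_1)$ for all $j$. Summing the errors, we find
\[
a_1-a_1'=\Delta+O(d\eta\|\Delta\|_1)=\Delta+O(d^{3/2}\eta|\Delta|).
\]
Together with \eqref{eq:chasles}, this shows $\dist(\exp_ya_1,\exp_ya_1')\ge|\Delta|/2$. Thus a subset of $C$ maps onto a box with sides $\eta w_j$ by a $2$-Lipschitz map, and $\vol(C)\ge\prod_j(\eta w_j/2)$. Hence
\[
\vol(E_0)^{1/d}=O(d^{-1/2})\prod_jw_j^{1/d}\le O(d)\vol(C)^{1/d}.
\]
By \eqref{eq:john}, Lemma~\ref{lem:global} applies at $y$ with $\alpha=d$. It shows that $\log_yC$ lies in a dilate of $E_0$ by a factor $O(d^{11/4}\zeta)$.
\end{proof}

For Theorem~\ref{thm:upper} we must fill an entire ellipsoid, and we use a different center. Let $\pi_j$ be the orthogonal projection onto the span of $e_1,\dots,e_j$, with $\pi_0=0$. The \emph{iterated midpoint} $(c_1,\dots,c_d)$ of a convex body $H$ is defined recursively: $c_j$ is the midpoint of the interval
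\[
\{t:\ c_1e_1+\dots+c_{j-1}e_{j-1}+te_j\in\pi_jH\}.
\]
By induction, each of these intervals lies over a relative interior point of $\pi_{j-1}H$. So the intervals are nondegenerate, and they and their midpoints vary continuously with $H$.

\begin{lemma}\label{lem:mid}
If the iterated midpoint of $H$ is $0$, then $-H\subseteq(2^d-1)H$.
\end{lemma}

\begin{proof}
The interval $\pi_1H$ is symmetric. Suppose $-\pi_{j-1}H\subseteq\alpha\,\pi_{j-1}H$, and let $v\in\pi_jH$. Choose $v'\in\pi_jH$ with $\pi_{j-1}v'=-\pi_{j-1}v/\alpha$. The point $q=(v+\alpha v')/(1+\alpha)\in\pi_jH$ lies on the $j$th axis, so $-q\in\pi_jH$ as well. Therefore $-v=\alpha v'+(1+\alpha)(-q)\in(2\alpha+1)\pi_jH$. The lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\eta$ be a small absolute constant times $d^{-1}24^{-d}$. Choose $y$, $E_0$ and the frame as in \eqref{eq:john}. By Lemma~\ref{lem:mean}(b), there is $x\in D$ such that $H_x$ has iterated midpoint $0$.

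\emph{Step 1: the scales $w_j$ also describe $H_x$.} We claim that
\begin{align}
|v|&\le4dw_j&&\text{if $v\in H_x$ and $\pi_{j-1}v=0$},\label{eq:short}\\
\max_{v\in H_x}\langle\theta,v\rangle&\ge2^{-d}w_j&&\text{if $|\theta|=1$ and $\pi_j\theta=\theta$}.\label{eq:wide}
\end{align}
For \eqref{eq:short}, Lemma~\ref{lem:mean}(a) and \eqref{eq:transition} give two points of $\Omega_y$ whose difference is $v+O(\eta|v|)$. This difference lies in $2dE_0$. Its inner product with $v/|v|$ is at least $|v|/2$ and at most $2dw_j$.

For \eqref{eq:wide}, note that $\pm w_j\theta\in E_0\subseteq H_y$. The same two results give two points of $\Omega_x$ whose difference is $2w_j\theta+O(\eta w_j)$. So $H_x$ has width at least $w_j$ in direction $\theta$. By Lemma~\ref{lem:mid}, that width is at most $2^d\max_{v\in H_x}\langle\theta,v\rangle$.

\emph{Step 2: triangular coordinates.} The body $\pi_jH_x$ meets the $j$th axis in a segment $[-h_je_j,h_je_j]$. A supporting hyperplane at $h_je_j$ gives a linear functional $\xi_j=\xi_j\circ\pi_j$ with
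\[
\xi_j(h_je_j)=1,\qquad \xi_j\le1\ \text{ on }H_x .
\]
The functionals $\xi_1,\dots,\xi_j$ are coordinates on $\pi_j\reals^d$. By \eqref{eq:wide}, $\xi_j$ has norm at most $2^d/w_j$. By Lemma~\ref{lem:mid}, $|\xi_j(v)|\le2^d$ for $v\in H_x$.

Choose $v_j^\pm\in H_x$ with $\pi_jv_j^\pm=\pm h_je_j$. These vectors have length at most $4dw_j$ by \eqref{eq:short}. Lemma~\ref{lem:mean}(a) gives $p_j^\pm\in\Omega_x$ with $p_j^\pm=v_j^\pm+O(\eta dw_j)$. For $a\in\Omega_x$ and $|s|\le\frac12$, put
\[
\Theta_j(a,s)=m_{|s|}\Big(\frac{a}{2(1-|s|)},\ p_j^{\operatorname{sign}s}\Big)\in\Omega_x .
\]
This is defined because $\Omega_x$ is star-shaped. It is continuous because both signs give $a/2$ at $s=0$. By \eqref{eq:cone}, it equals $a/2+|s|v_j^{\operatorname{sign}s}+O(\eta dw_j)$. For $i\le j$ we have $w_j\le w_i$, so the error contributes $O(\eta d2^d)$ to $\xi_i$. By the choice of $\eta$,
\begin{equation}\label{eq:move}
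\big|\xi_i(\Theta_j(a,s))-\tfrac12\xi_i(a)-s\,\mathbf 1_{i=j}\big|\le\beta:=\tfrac18\kappa^d\qquad(i\le j),\qquad\text{where }\kappa=\tfrac1{12}.
\end{equation}

\emph{Step 3: filling a box.} We construct continuous maps $\Psi_j\colon[-1,1]^j\to\Omega_x$ such that
\begin{equation}\label{eq:ind}
|\xi_i(\Psi_j(t))-\kappa^jt_i|\le2\beta\qquad(i\le j).
\end{equation}
Since $2\beta\le\kappa^j/4$, this implies that the image of $G=(\xi_1,\dots,\xi_j)\circ\Psi_j$ lies in $\frac54\kappa^j[-1,1]^j$ and contains $\frac34\kappa^j[-1,1]^j$. Indeed, for $q$ in the smaller cube, Brouwer's theorem gives a fixed point of $t\mapsto t+\kappa^{-j}(q-G(t))$.

Start with $\Psi_0=0$. Suppose $\Psi_{j-1}$ is constructed, and let $a=\Psi_{j-1}(t)$. The estimate \eqref{eq:ind} says nothing about $\xi_j(a)$, but convexity of $H_x$ bounds it. By the two inclusions just noted, there is $a'\in\Omega_x$ with $\pi_{j-1}a'=-\frac12\pi_{j-1}a$. The point $(a+2a')/3$ lies in $H_x\cap\ker\pi_{j-1}$, so $\xi_j$ is at least $-1$ there. As $\xi_j\le1$ on $H_x$, we conclude that $-5\le\xi_j(a)\le1$.

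For $t_j\in[-1,1]$, we may therefore define
\[
\Psi_j(t,t_j)=\Theta_j\big(2\kappa a,\ \kappa^jt_j-\kappa\,\xi_j(a)\big),
\]
since the second argument has absolute value at most $6\kappa=\frac12$. By \eqref{eq:move}, the error in \eqref{eq:ind} is at most $\beta$ for $i=j$, and at most $2\kappa\beta+\beta\le2\beta$ for $i<j$. This completes the induction.

Taking $j=d$ and writing $\xi=(\xi_1,\dots,\xi_d)$, we have shown
\[
\{\|\xi\|_\infty\le\tfrac34 12^{-d}\}\subseteq\Omega_x\subseteq\{\|\xi\|_\infty\le2^d\}.
\]
The ellipsoid $E=\{\|\xi\|_2\le\frac34 12^{-d}\}$ therefore satisfies
\begin{equation}\label{eq:local}
E\subseteq\Omega_x\subseteq\tfrac43\sqrt d\,24^dE .
\end{equation}
By Lemma~\ref{lem:global} with $\alpha=2^d-1$, replacing $\Omega_x$ by $\log_xC$ costs a further factor $O(2^d\sqrt d\,24^{d/2}\zeta)$. Since $48\sqrt{24}<240$, the theorem follows.
\end{proof}

\section{Bodies with no large inscribed ellipsoid}\label{sec:lower}

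We first design a geodesic equation, and then realize it approximately by a metric. The body will resemble a cross-polytope. Each coordinate receives an acceleration equal, up to sign, to the combined effect of the preceding ones. The body is convex for every choice of signs. When the signs match the orthant in which a geodesic travels, the acceleration doubles from one coordinate to the next. To defeat all base points at once, we need every sign pattern to be visible from every point.

\runin{Making every sign pattern visible}
The next lemma is a finite form of the construction of \citet{nikodym}; see also \citet{davies} and \citet{falconer}. We include a proof of the version we use.

\begin{lemma}\label{lem:nik}
Let $Q\subset\reals^2$ be compact, let $A$ be a nonempty open arc of unit vectors, and let $0<\mu<S$. There are bounded open sets $N$ of arbitrarily small area such that every $q\in Q$ has a direction $\theta\in A$ with $q+[\mu,S]\theta\subset N$.
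\end{lemma}

\begin{proof}
Use coordinates $(X,Y)$ in which $A$ contains the rightward directions with slopes in $(-s_0,s_0)$, where $0<s_0\le1$. Cutting $Q$ into finitely many pieces and translating each, we may assume $Q\subset\{-\mu/4\le X\le0\}$. The segments in question then lie in the slab $\{\mu/4\le X\le S\}$. It suffices to cover $Q$ by lines with admissible slopes whose union meets this slab in a compact set of small area.

A \emph{pencil} consists of the lines through one vertex whose slopes lie in a compact interval. Its \emph{aperture} is the length of that interval. Let $X_i=S-i(S-\mu/4)/m$ for $0\le i\le m$. Start with a finite family $\mathcal F_0$ of pencils covering $Q$, independent of $m$, with vertices on $X=S$ and slopes in $[-s_0/2,s_0/2]$.

To obtain $\mathcal F_{i+1}$, subdivide the pencils of $\mathcal F_i$ finely. Slide the vertex of each piece along its central line to $X=X_{i+1}$, and multiply its aperture $\alpha$ by $X_i/X_{i+1}$. Over any $X\le0$, the old piece covers an interval of length $\alpha(X_i-X)$. The new one covers a concentric interval of length $\alpha X_i(1-X/X_{i+1})$, which is no shorter. So every family covers $Q$. The factors $X_i/X_{i+1}$ telescope, so the total aperture of each family is at most some $\bar\alpha$ independent of $m$.

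The union of $\mathcal F_i$ meets $\{X_{i+1}\le X\le X_i\}$ in a compact set of area at most $\bar\alpha(S/m)^2$. A fine subdivision makes each new line as close as we wish to an old line. We can thus choose the successive subdivisions so that all slopes remain admissible and, for each $i$, the union of $\mathcal F_m$ meets that same strip in area at most $2\bar\alpha(S/m)^2$. The total area in the slab is at most $2\bar\alpha S^2/m$, which tends to $0$.
\end{proof}

\begin{lemma}\label{lem:color}
For $n\ge1$ and $0<\mu<S$, there is a smooth, compactly supported $\sigma\colon\reals^2\to[-1,1]^n$ with the following property. Given $|q|\le1$, a unit vector $\theta_0$ and $s\in\{\pm1\}^n$, there is a unit vector $\theta$ with $|\theta-\theta_0|\le\mu$ such that $\sigma(q+t\theta)=s$ for all $t\in[0,S]$ outside a set of measure at most $2\mu$.
\end{lemma}

\begin{proof}
Cover the circle by finitely many open arcs of length at most $\mu$, and list all pairs $(A_l,s^l)$ consisting of one of these arcs and a sign pattern. Begin with $\sigma=0$. At stage $l$, take $N_l$ from Lemma~\ref{lem:nik} for the arc $A_l$ and the closed unit disk. By compactness, there are a compact set $N_l'\subset N_l$ and $\delta_l>0$ such that every $|q|\le1$ has an arc of length $\delta_l$ of directions $\theta\in A_l$ with $q+[\mu,S]\theta\subset N_l'$. Replace $\sigma$ by $(1-\chi_l)\sigma+\chi_ls^l$, where $\chi_l$ is a smooth cutoff equal to $1$ on $N_l'$ and supported in $N_l$.

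Choose the successive areas so small that $U_l=\bigcup_{l'>l}N_{l'}$ has area less than $\mu^2\delta_l$ for each $l$. The final $\sigma$ equals $s^l$ on $N_l'\setminus U_l$. Integrating in polar coordinates about $q$, we see that one of the above segments $q+[\mu,S]\theta$ meets $U_l$ in length at most $\mu$.
\end{proof}

\runin{The model equation}
Write $d=k+n$ with $k\ge2$ and $n\ge1$. We denote points of $\reals^k\times\reals^n$ by $x=(b,y)$, and velocities by $w=(v,u)$. Regard the map $\sigma$ of Lemma~\ref{lem:color} as a function of $b$ through its first two coordinates. For $0<\delta\le1/(2n)$, put $\psi(t)=\sqrt{t^2+\delta^2}$ and
\[
F(b,y)=|b|^2+\sum_{j=1}^n\psi(y_j),\qquad C=\{F\le1\}.
\]
The parameters of $\sigma$ and $\psi$ are chosen below. Whatever their values,
\begin{equation}\label{eq:shape}
C_0:=\{|b|\le\tfrac12,\ \|y\|_1\le\tfrac14\}\subseteq C\subseteq\{|b|\le1,\ \|y\|_1\le1\}.
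\end{equation}
Define
\[
P_j=\prod_{i\le j}\big(1+\sigma_i(b)\psi'(y_i)\big)\in[0,2^j],\qquad P_0=1,\qquad q_j=\sigma_j(b)P_{j-1},
\]
and consider the equation
\begin{equation}\label{eq:model}
\ddot b=0,\qquad \ddot y_j=q_j(b,y_1,\dots,y_{j-1})\,|\dot b|^2\quad(1\le j\le n).
\end{equation}
Since $\psi'(y_j)q_j=P_j-P_{j-1}$, along any solution we have
\begin{equation}\label{eq:hess}
\frac{d^2}{dt^2}F=(1+P_n)|\dot b|^2+\sum_j\psi''(y_j)\dot y_j^2 .
\end{equation}
This is a positive definite form in the velocity.

The system is triangular, so solutions exist for all time. Write $t\mapsto\Phi_x(tw)$ for the solution with initial position $x$ and velocity $w$. The $b$-component of $\Phi_x(v,u)$ is $b+v$. Its $y_j$-component is $y_j+u_j$ plus a function of $v,u_1,\dots,u_{j-1}$ of size at most $2^n|v|^2$. Hence $\Phi_x$ has Jacobian determinant $1$. Considering separately $|v|\ge3$ and $|v|<3$, we also find $R>0$, depending only on $d$, such that
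\begin{equation}\label{eq:R}
F(\Phi_x(w))>2\qquad\text{whenever $x\in C$ and $|w|=R$}.
\end{equation}
We take $S=R+1$ in Lemma~\ref{lem:color}, and set
\[
\tau=13(n+1)2^{-n/2}.
\]

\begin{lemma}\label{lem:exit}
Let $0<\epsilon<1$. If $\mu$ and $\delta$ are small enough in terms of $d$ and $\epsilon$, the following holds. For every $x\in C$ and every $w_0=(v_0,u_0)$ with $|w_0|\le R$ and $|v_0|\ge\tau$, there are $w$ with $|w-w_0|\le\epsilon$ and $t\in[0,1]$ such that $F(\Phi_x(tw))>2$.
\end{lemma}

\begin{proof}
Increase the absolute value of each coordinate of $w_0$ by $\epsilon'=\epsilon/(2\sqrt d)$, and call the result $(v_1,u)$. The $n$ affine functions $t\mapsto y_j(0)+tu_j$ have no zero in some open subinterval of $[0,1]$ of length $1/(n+1)$. Let $I$ be its middle third. Then $|I|=1/(3n+3)$, and there are signs $s_j$ with
\[
s_j(y_j(0)+tu_j)\ge\epsilon'|I|\qquad(t\in I).
\]
By Lemma~\ref{lem:color}, we can rotate the first two coordinates of $v_1$ to obtain $v$ such that $\sigma(b(0)+tv)=s$ for all $t\in[0,1]$ outside a set $Z$ of measure at most $2\mu/\epsilon'$. We have $\tau\le|v|\le S$ and $|v-v_1|\le\mu S$. So $w=(v,u)$ is within $\epsilon$ of $w_0$ when $\mu$ is small.

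Consider the solution with initial velocity $w$. Outside $Z$ we have $s_j\ddot y_j\ge0$, and on $Z$ we have $s_j\ddot y_j\ge-2^nS^2$. For small $\mu$ it follows that $|Z|\le|I|/2$ and
\[
s_jy_j(t)\ge\epsilon'|I|-2^nS^2|Z|\ge\epsilon'|I|/2\qquad(t\in I).
\]
For small $\delta$ this gives $s_j\psi'(y_j)\ge1-1/n$ on $I$. Hence $P_n\ge(2-1/n)^n\ge2^{n-1}$ on $I\setminus Z$.

By \eqref{eq:hess}, the nonnegative function $f(t)=F(\Phi_x(tw))$ is convex and satisfies $\int_If''\ge2^{n-2}\tau^2|I|$. Suppose $f\le2$ on $[0,1]$. Since $I$ is at distance at least $|I|$ from $0$ and $1$, convexity gives $\int_If''\le4/|I|$. These bounds imply $\tau\le12(n+1)2^{-n/2}$, a contradiction.
\end{proof}

\runin{Realizing the model by a metric}
Fix $\sigma$ and $\delta$. Represent hyperbolic space as the ball $|z|<2$ with metric $e^{2\phi}|dz|^2$, where $e^\phi=(1-|z|^2/4)^{-1}$. Let $\chi$ be a fixed smooth cutoff supported in $|z|<1$ and equal to $1$ near the origin. For small $\ell_0>0$, put $\ell_j=\exp(-1/\ell_{j-1})$ and introduce coordinates $x=(b,y)$ by
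\[
z=(\ell_0b,\ \ell_1y_1,\dots,\ell_ny_n).
\]
Define the metric
\begin{equation}\label{eq:metric}
g=e^{2\phi}\Big(\ell_0^2(1+W)|db|^2+\sum_j\ell_j^2\,dy_j^2\Big),\qquad W=2\chi(z)\sum_j\frac{\ell_j^2}{\ell_0^2}\,y_jq_j .
\end{equation}

\begin{lemma}\label{lem:metric}
As $\ell_0\to0$, the metric $g$ tends to the hyperbolic metric in $C^\infty$ in the coordinates $z$. In the coordinates $x$, its exponential map $\exp_x(w)$ tends to $\Phi_x(w)$ in $C^1$ on compact sets of pairs $(x,w)$. For small $\ell_0$, the manifold is Hadamard and $C$ is a body, whose diameter tends to $0$.
\end{lemma}

\begin{proof}
The function $q_j$ and all its derivatives in $x$ are bounded, and it depends only on $b,y_1,\dots,y_{j-1}$. In the coordinates $z$, the $j$th term of $W$ is $2\chi\ell_j\ell_0^{-2}z_{k+j}q_j$. For each fixed $m$, its $C^m$ norm is at most a constant independent of $\ell_0$ times $\ell_j\ell_{j-1}^{-m-2}$, which tends to $0$. As $W$ has fixed compact support, $g$ is complete and negatively curved for small $\ell_0$.

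Next work on a compact set in the coordinates $x$, where eventually $\chi=1$. The metric is diagonal, with entries $g_i$. Up to symmetry, its only Christoffel symbols are
\[
\Gamma^i_{il}=\tfrac12\partial_l\log g_i,\qquad \Gamma^i_{ll}=-\frac{\partial_ig_l}{2g_i}\quad(l\ne i).
\]
Those of the first type tend to $0$, because $\phi$ and $W$ tend to $0$ with all derivatives. For the second type, if $\ell$ is the scale of the coordinate $x_i$, then $\partial_i\phi=\frac12\ell^2x_ie^\phi$. So the terms $g_l\partial_i\phi/g_i$ tend to $0$. The remaining terms involve $\partial_iW$ and occur when $l$ indexes a coordinate of $b$. They tend to $0$ if $i$ also indexes a coordinate of $b$. If $x_i=y_j$, they equal
\[
-\frac{\ell_0^2}{2\ell_j^2}\,\partial_{y_j}W=-q_j-\sum_{j'>j}\frac{\ell_{j'}^2}{\ell_j^2}\,y_{j'}\,\partial_{y_j}q_{j'}\longrightarrow-q_j .
\]
All these limits hold with derivatives. So the geodesic equation tends to \eqref{eq:model}, and smooth dependence of solutions gives the convergence of $\exp$.

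By \eqref{eq:hess}, the Riemannian Hessian of $F$ is positive definite on the compact set $\{F\le2\}$ for small $\ell_0$. Consider the pairs in $C\times C$ whose geodesic lies in $C$. They form a nonempty closed set. This set is also relatively open: nearby geodesics stay in $\{F<2\}$, so $F$ is convex along them. Since $C$ is connected, it is g-convex. Finally, $C\subset\{|z|\le2\ell_0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We compute lengths and volumes in the coordinates $x$ and $w$. On $C$, the Riemannian volume density is constant up to a factor tending to $1$, so this changes the volume ratio in (b) only by such a factor.

Put $V=2^{-d^2-1}\vol(C_0)$. Every convex subset of $B(0,R)$ with volume at least $V$ contains a closed ball of some radius $\epsilon_1\in(0,1)$ depending only on $k$ and $n$. Set $\epsilon=\epsilon_1\min\{1,\tau/(2R)\}$. Choose $\mu,\delta$ by Lemma~\ref{lem:exit}, then $\sigma$ by Lemma~\ref{lem:color}, and finally $\ell_0$ small. For each $x\in C$, the set $\Omega=\log_xC$ is star-shaped. So \eqref{eq:R} and Lemmas~\ref{lem:exit} and~\ref{lem:metric} give, uniformly in $x$:
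\begin{enumerate}
\item[(i)] $\Omega\subset B(0,R)$.
\item[(ii)] $\Omega$ contains no closed ball of radius $\epsilon$ whose center satisfies $|v|\ge\tau$.
\item[(iii)] On $B(0,R)$, the Jacobian determinant of $\exp_x$ lies in $[\frac12,2]$, and the $b$-component of $\exp_x(v,u)$ is within $\min\{\tau,\frac14\}$ of $b(x)+v$.
\end{enumerate}

Let $E\subseteq\Omega$ be convex with $\vol(E)\ge V$. We claim that
\begin{equation}\label{eq:thin}
E\subseteq\{|v|<2\tau\}.
\end{equation}
Otherwise, take a point of $E$ with $|v|\ge2\tau$, and contract a ball of radius $\epsilon_1$ in $E$ towards that point by the ratio $\tau/(2R)$. The image is a ball of radius $\epsilon$ in $E$ whose center is within $\tau$ of the point. This contradicts (ii).

For (a), take $k=2$. We may assume $\lambda\le2^d$. Then $\vol(E)\ge2^{-d^2}\vol(\Omega)\ge V$ by (iii), so \eqref{eq:thin} applies. By \eqref{eq:shape} and (iii), the projection of $\Omega$ onto the coordinates $v$ has diameter at least $\frac12$. That of $E$ has diameter at most $4\tau$. Therefore
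\[
\lambda\ge\frac1{8\tau}=\frac{2^{d/2}}{208(d-1)} .
\]

For (b), take $k=\lceil d/2\rceil$. If $\vol(E)<V$, the claimed bound already holds. Otherwise, \eqref{eq:thin} and (iii) show that $\exp_xE\subseteq\{|b-b(x)|\le3\tau,\ \|y\|_1\le1\}$. Comparing this product with $C_0$ gives
\[
\vol(E)\le2(6\tau)^k4^n\vol(C).
\]
Since $k\le(d+1)/2$ and $kn\ge(d^2-1)/4$, the $d$th root of the factor is $O(\sqrt d\,2^{-d/8})$.
\end{proof}

\section{Consequences and remaining questions}\label{sec:end}

\runin{Dependence on the diameter}
Linear growth in $\zeta$ cannot be avoided in Theorem~\ref{thm:upper}. We adapt the triangle example of \citet{cnw} so that it applies to every base point. In the upper half-plane, let $C$ be the intersection of the ideal triangle with vertices $0,1,\infty$ and the closed ball of radius $t>1$ about its center $o=(\frac12,\frac{\sqrt3}2)$. By symmetry, we may assume that the base point $x=(X,Y)$ satisfies $\frac12\le X\le1$ and $X^2+Y^2\ge2X$.

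The geodesic through $x$ with ideal endpoint $0$ is a semicircle $X^2+Y^2=cX$ with $c\ge2$. Its length element is $c\,dX/(2X(c-X))$, which is at most $dX/X$ for $X\le1$. Going right from $x$, it therefore leaves $C$ within length $\log2$. Going left, it crosses the unit circle at $X=1/c$, within distance $1$ of $o$, and then stays in $C$ for length at least $t-1$. A rounding with factor $\lambda$ implies $-\log_xC\subseteq\lambda\log_xC$. Hence $\lambda(C)\ge(t-1)/\log2$, while $r\le2t$.

\runin{Ellipsoid methods}
Theorem~\ref{thm:lower} shows that, under curvature bounds alone, no procedure can produce inner and outer tangent ellipsoids of polynomial ratio for every body, because such pairs need not exist. Bounds on finitely many derivatives of the curvature do not help. The scheme suggested by \citet{cmb} tracks only enclosing ellipsoids and their volumes, and Theorem~\ref{thm:volume} shows that suitable ones always exist. Our centers come from Brouwer's theorem, however. We do not obtain an efficient way to find them, and so we do not settle the algorithmic problem on general manifolds.

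\runin{The base of the exponential}
For bodies with $r\sqrt K$ sufficiently small in terms of $d$, we have $D=C$. Then \eqref{eq:local} and Theorem~\ref{thm:lower} place the exponential growth rate of the worst rounding factor between $\sqrt2$ and $24$. We do not know its value. Nor do we know whether the exponential loss in $d$ and the linear loss in $\zeta$ must multiply.

\end{document}
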